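# The General Routing Problem: Complexity and the connected sets of the shrunk graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how the difficulty of the General Routing Problem (GRP) depends on the way its required components are joined to one another. Let $H$ be the shrunk graph, which records the adjacencies between components, and let $\kappa(H)$ be its number of connected node sets. We give a randomized algorithm that solves the GRP with polynomially bounded integer costs in time $\kappa(H)$ times a polynomial. Conversely, for *every* connected graph $H$, the unit-cost instances of the Rural Postman Problem with shrunk graph $H$ can express any 3-CNF formula with at most $\frac1{16}\log_2\kappa(H)$ clauses. Under a non-uniform version of the Exponential Time Hypothesis, this classifies all classes of shrunk graphs: the GRP with polynomially bounded integer costs is solvable in randomized polynomial time on a class if and only if $\kappa$ is polynomially bounded on it. Finally, we obtain an approximate separation algorithm for the whole GRP polyhedron. For a fixed bound $\tau\ge2$ on the number of R-odd vertices, we also characterize the minor-closed classes of shrunk graphs for which this polyhedron has extended formulations of polynomial size.

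*Keywords:* General Routing Problem; Rural Postman Problem; Computational complexity; Connected sets; Extended formulations

## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ with non-negative edge costs, in which some edges and some vertices are *required*. The *General Routing Problem* (GRP) of Orloff [19] asks for a cheapest closed walk containing all of them. Two special cases are well known:

(a) In the *Rural Postman Problem* (RPP), every required vertex is an end of a required edge.

(b) In the *Graphical Traveling Salesman Problem* (GTSP), all vertices and no edges are required [8].

The three problems are NP-hard (see Lenstra and Rinnooy Kan [17]). The traditional measure of the difficulty of an instance is the number $p$ of connected components formed by its required elements. For $p=1$ the problem reduces to matching (Edmonds and Johnson [10]), and it is polynomial for each fixed $p$ (Frederickson [12]). Sorge et al. [21] asked whether $p$ can be removed from the exponent. Gutin, Wahlström and Yeo [14] achieved this for polynomially bounded integer costs, with a randomized algorithm running in time $2^p$ times a polynomial. Their bound is polynomial when $p$ is logarithmic in the size of the instance. See [2] for a survey.

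Polyhedral work uses more information than the number $p$. Corberán and Sanchis [7] shrink the required components and lift facets from the GTSP polyhedron of the resulting graph. They also prove that their honeycomb inequalities induce facets when an associated shrunk graph is 2-connected, the K-C inequalities being the case of a cycle. These inequalities are used in the cutting plane algorithm of Corberán, Letchford and Sanchis [6]. This suggests the question that we answer here: *for which shrunk graphs is the GRP easy?* No restriction is placed on the size or the structure of the components, or on the number of edges between two adjacent ones.

The difficulty of the GTSP on the shrunk graph $H$ turns out to be a poor guide, since the GRP is NP-hard even when $H$ is a star. What matters is the number $\kappa(H)$ of node sets that induce connected subgraphs of $H$. We prove the following.

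(i) With polynomially bounded integer costs, the GRP can be solved by a randomized algorithm in time $\kappa(H)$ times a polynomial. With arbitrary costs, the cost of the additional traversals can be approximated within $1+\varepsilon$ in randomized time $\kappa(H)$ times a polynomial in the input size and $1/\varepsilon$ (Theorem 3.1).

(ii) For every connected $H$, any 3-CNF formula with at most $\frac1{16}\log_2\kappa(H)$ clauses can be encoded in a unit-cost RPP instance of size $O(p^2)$ whose shrunk graph is exactly $H$ (Theorems 4.1 and 5.1).

(iii) Assume the non-uniform Exponential Time Hypothesis stated in Section 5. Then, for an arbitrary class of shrunk graphs, the GRP with polynomially bounded integer costs is solvable in randomized polynomial time if and only if $\kappa(H)\le p^{O(1)}$ on the class (Theorem 5.2).

As $\kappa(H)<2^p$, result (i) contains the bound of [14] for undirected graphs. It also gives polynomial time for any number of components arranged in a path, a cycle or a subdivision of a fixed graph. To our knowledge, this was not known even for a path.

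The algorithm combines the algebraic treatment of matchings used in [14] with a method of Björklund et al. [3] for computing over connected sets. The main point of the paper is that this bound is tight, up to a constant power and polynomial factors, on every class of graphs. The proof rests on a counting theorem that relates connected sets to weighted star minors. Our model for a statement of this kind is the theorem of Marx [18] on constraint satisfaction and treewidth.

Section 2 fixes the notation and Section 3 presents the algorithm. Sections 4 and 5 give the lower bound, and Section 6 deals with the GRP polyhedron.

## 2. Problem definition and notation

Let $E_R$ and $V_R$ be the sets of required edges and vertices, where $V_R$ includes the ends of the edges in $E_R$. The *R-components* $V^1,\dots,V^p$ are the vertex sets of the connected components of $(V_R,E_R)$. We assume $p\ge2$ throughout, and write $P=\{1,\dots,p\}$ and $n=|V|+|E|$. A vertex is *R-odd* if it meets an odd number of required edges, and $T$ denotes the set of R-odd vertices. As usual, $\delta(v)$ is the set of edges at $v$ and $x(A)=\sum_{e\in A}x_e$.

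Following [7], we do not count the compulsory traversal of each required edge. A *semitour* is a vector $x\in\mathbb Z_+^E$ such that

$$x(\delta(v))\text{ is odd if and only if } v\in T,\tag{2.1}$$

$$V_R\text{ lies in one connected component of }\bigl(V,\;E_R\cup\{e:x_e>0\}\bigr).\tag{2.2}$$

Given costs $c\ge0$, the GRP is the problem of minimizing $cx$ over the semitours. Their convex hull is denoted by $\mathrm{GRP}(G)$. We may add 2 to any entry of a semitour, so $\mathrm{GRP}(G)+\mathbb R_+^E=\mathrm{GRP}(G)$. We may also subtract 2 from any entry larger than 2.

A *connection* is a walk whose ends are distinct required vertices and whose internal vertices are not required. The *shrunk graph* $H=H(G)$ is the simple graph on $P$ in which $i$ and $j$ are adjacent if some connection joins $V^i$ to $V^j$. It is connected. When $V_R=V$, it is obtained by shrinking each R-component to a single node. We speak of *nodes* of $H$ and *vertices* of $G$.

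A non-empty set $U\subseteq P$ is *connected* if it induces a connected subgraph of $H$, and $\kappa(H)$ is the number of such sets. For a path, a cycle and a star on $p$ nodes, this number is $p(p+1)/2$, $p(p-1)+1$ and $2^{p-1}+p-1$, respectively.

A family of connections can be regarded as a multigraph on $V_R$. We call it *feasible* if its set of odd-degree vertices is $T$ and it forms, together with $E_R$, a connected graph on $V_R$. The following observation is standard.

**Lemma 2.1.** *The sum of the traversal vectors of a feasible family is a semitour. Every semitour is greater than or equal to such a sum.*

**Proof.** The first claim is immediate. For the second, take $x_e$ copies of each edge $e$ and one further copy of each required edge. The component containing $V_R$ has an Euler tour. Cut it at every visit to a required vertex. Discard the further copies of the required edges, each of which is a piece by itself, and the closed pieces. The remaining pieces form a feasible family. □

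All our randomized algorithms succeed with probability at least $2/3$, which can be increased by repetition.

## 3. An algorithm based on connected sets

We first express the GRP as a matching problem. For each pair of required vertices joined by a connection, take two parallel edges, each with the cost of a cheapest such connection. Let $F$ be the resulting edge set. By Lemma 2.1, and because multiplicities above 2 are never needed, it suffices to find a cheapest feasible subset of $F$.

Define a graph $\Gamma$ with vertex set $N$ as follows:

(a) Each $v\in V_R$ has a *cluster*. It consists of one vertex $(e,v)$ for each $e\in F$ incident with $v$, and one more vertex if $v\in T$. Any two vertices of a cluster are joined by an edge of cost zero.

(b) Each $e=uv\in F$ gives a *link* between $(e,u)$ and $(e,v)$, with the cost of $e$.

All degrees in $F$ are even, so the clusters of odd size are those of the vertices in $T$. Hence a subset of $F$ is the set of links of some perfect matching of $\Gamma$ exactly when its odd-degree vertices are those in $T$.

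For $U\subseteq P$, let $\Gamma_U$ be the subgraph induced by the clusters of the vertices in $\bigcup_{i\in U}V^i$. A perfect matching of $\Gamma_U$ is *connecting* if its links join all the R-components indexed by $U$ into one. We need a cheapest connecting matching of $\Gamma_P=\Gamma$.

Let $\mathbb F$ be a field of characteristic 2. Take an indeterminate $z$ and an indeterminate $\xi_a$ for each edge $a$ of $\Gamma$. For integer costs, put

$$Z(U)=\sum_M\ \prod_{a\in M}\bigl(\xi_a z^{c_a}\bigr)^2,$$

where $M$ runs over the perfect matchings of $\Gamma_U$. In particular, $Z(\emptyset)=1$. Let $C(U)$ be the same sum over the connecting matchings only.

The polynomial $Z(U)$ is the determinant of the Tutte matrix [22] of $\Gamma_U$. This is the symmetric matrix with entry $\xi_az^{c_a}$ for each edge $a$ and zero elsewhere. Indeed, in characteristic 2 the terms of a permutation and of its inverse cancel unless the two permutations coincide, which leaves the perfect matchings.

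The function $Z$ is *multiplicative*, by which we mean that

$$Z(U\cup U')=Z(U)Z(U')\quad\text{if $U,U'$ are disjoint and no edge of $H$ joins them.}\tag{3.1}$$

Classifying the matchings by the set $S$ of nodes that their links join to node $p$, we also obtain

$$Z(U)=\sum_{S:\ p\in S\subseteq U}C(S)\,Z(U\setminus S)\qquad\text{whenever } p\in U.\tag{3.2}$$

As an illustration, let $H$ be the path $1,2,\dots,p$. Then (3.2) expresses $C(\{i,\dots,p\})$ in terms of the values $C(\{j,\dots,p\})$, $j>i$, and the determinants of intervals. Thus $O(p^2)$ determinants suffice. The next lemma handles any $H$. It adapts the method used in [3] for the Tutte polynomial.

**Lemma 3.1.** *Let $Z$ and $C$ take values in a commutative ring and satisfy $Z(\emptyset)=1$, (3.1) and (3.2). Then $C(P)$ can be computed from the values of $Z$ on the connected sets with $\kappa(H)\,p^{O(1)}$ ring operations and other elementary steps.*

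**Proof.** The connected sets can be listed within this bound, starting from the single nodes and adding one neighbour at a time. Let $t$ be a new indeterminate. For $0\le j\le p-1$, define

$$h_j(U)=\sum_{Y:\ U\setminus\{1,\dots,j\}\subseteq Y\subseteq U}Z(Y)\,t^{|Y\setminus\{p\}|}.$$

Each $h_j$ is multiplicative, $h_0(U)=Z(U)t^{|U\setminus\{p\}|}$, and

$$h_j(U)=\begin{cases}h_{j-1}(U)+h_{j-1}(U\setminus\{j\})&\text{if } j\in U,\\ h_{j-1}(U)&\text{otherwise.}\end{cases}$$

We store these values only for connected $U$. The value on any other set is the product of the values on its components. So $h=h_{p-1}$ can be tabulated within the stated bound. If $p\notin U$, then $h(U)$ has constant term 1 and is invertible as a power series in $t$.

We claim that $C(P)$ is the coefficient of $t^{p-1}$ in

$$\sum_{U:\ p\in U\subseteq P}(-1)^{p-|U|}\,\frac{h(U)}{h(U\setminus\{p\})}.\tag{3.3}$$

Take indeterminates $t_1,\dots,t_{p-1}$ and write $t_Y=\prod_{i\in Y}t_i$. With sums over $Y\subseteq P\setminus\{p\}$, put

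$$A=\sum_Y Z(Y\cup\{p\})\,t_Y,\qquad B=\sum_Y Z(Y)\,t_Y .$$

By (3.2), $A\equiv B\sum_Y C(Y\cup\{p\})t_Y$ modulo $t_1^2,\dots,t_{p-1}^2$. Therefore $C(P)$ is the coefficient of $t_1\cdots t_{p-1}$ in $A/B$.

The quotient in (3.3) results from $A/B$ by setting $t_i=t$ for $i\in U$ and $t_i=0$ otherwise. The alternating sum retains exactly the monomials that contain every $t_i$. The only such monomial of degree $p-1$ is $t_1\cdots t_{p-1}$, and the claim follows.

Now group the terms of (3.3) by the component $D$ of $U$ that contains $p$. The sets in one group are $U=D\cup X$, where $X$ is any set of nodes outside $D$ having no neighbour in $D$. By multiplicativity, all of them give the quotient $h(D)/h(D\setminus\{p\})$. Their signs cancel unless $X=\emptyset$ is the only choice. At most $\kappa(H)$ terms remain, and each is needed only modulo $t^p$. □

**Theorem 3.1.** *(a) If the costs are integers not exceeding $W$, a randomized algorithm finds an optimal semitour in time $\kappa(H)(n+W)^{O(1)}$.*

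*(b) For rational costs and $\varepsilon>0$, a randomized algorithm finds a semitour of cost at most $1+\varepsilon$ times the minimum, in time $\kappa(H)$ times a polynomial in the input size and $1/\varepsilon$.*

**Proof.** (a) The coefficient of $z^{2b}$ in $C(P)$ is a polynomial of degree at most $|N|$ in the $\xi_a$. Different matchings give different monomials. So this polynomial is non-zero exactly when there is a connecting matching of cost $b$.

Choose $\mathbb F$ with between $3|N|$ and $6|N|$ elements, and give the $\xi_a$ independent uniform values in $\mathbb F$. A non-zero polynomial of degree at most $|N|$ then vanishes with probability at most $1/3$ [20]. Compute the determinants $Z(U)\in\mathbb F[z]$ for all connected $U$, and apply Lemma 3.1. All degrees in $z$ are polynomial in $n+W$. We can thus test, within the stated time and with no false positive answers, whether there is a connecting matching of cost at most $b$.

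The test remains valid after deleting links, because (3.1) and (3.2) still hold. Determine the optimal cost, and then examine the links in turn, deleting each one whose removal preserves that cost. If every test is repeated $O(\log n)$ times, all answers are correct with probability at least $2/3$. The links that remain then form a cheapest feasible subset of $F$.

(b) For each cost $\gamma$ occurring in $F$, delete the links of cost greater than $\gamma$. If $\gamma>0$, replace each remaining cost $c_e$ by $\lceil c_e|F|/(\varepsilon\gamma)\rceil$. Apply the procedure of (a), and keep the solution that is best for the original costs. When $\gamma$ is the largest cost in an optimal subset $F^*$, the solution found costs at most $c(F^*)+\varepsilon\gamma\le(1+\varepsilon)c(F^*)$. □

Note that the theorem also improves on $2^p$ in cases that are not polynomial. For example, if $H$ has maximum degree $\Delta$, then $\kappa(H)\le(2^{\Delta+1}-1)^{p/(\Delta+1)}+p$ by [4].

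## 4. Star partitions

In this section we show that a graph can have many connected sets for only one reason. A *star partition* of $H$ is a partition of $P$ into connected sets $Q_0,Q_1,\dots,Q_k$ such that each $Q_i$, $i\ge1$, has a neighbour in $Q_0$. We call $Q_1,\dots,Q_k$ its *branches* and

$$\prod_{i=1}^k\bigl(|Q_i|+1\bigr)$$

its *value*. Let $\lambda(H)$ be the largest value of a star partition.

Disjoint sets that have these properties but do not cover $P$ also have value at most $\lambda(H)$. Indeed, since $H$ is connected, we can add the uncovered nodes one at a time to adjacent sets.

**Theorem 4.1.** *Every connected graph $H$ with $p\ge2$ nodes satisfies*

$$\lambda(H)\le\kappa(H)\le p\,\lambda(H)^3\le\lambda(H)^4 .$$

**Proof.** Write $\lambda=\lambda(H)$. Each branch of a star partition can be ordered so that $Q_0$ together with any initial segment is connected. Choosing one initial segment, possibly empty, in every branch shows that $\lambda\le\kappa(H)$. Taking a leaf of a spanning tree as $Q_0$ and all other nodes as $Q_1$ shows that $p\le\lambda$.

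It remains to prove that a fixed node $r$ belongs to at most $\lambda^3$ connected sets. We encode each such set $S$ by a word over $\{0,1,2,\dots\}$. The encoding follows unbranched paths to their end, as does the search for trees with many leaves of Kneis, Langer and Rossmanith [16].

(a) *The encoding.* We grow a tree rooted at $r$. To *expand* a node of the tree is to attach to it, as children, all its neighbours that are not yet in the tree. First expand $r$ and place its children in a queue. Children always enter the queue in increasing order.

While the queue is not empty, perform the following *round*. Remove the first node $v_1$ from the queue and, for $j=1,2,\dots$, proceed as follows:

- If $v_j\notin S$, write the symbol $j$ and end the round.
- If $v_j\in S$, expand it. If it receives exactly one child, call this child $v_{j+1}$ and continue. Otherwise write the symbol $0$, put its children, if any, in the queue, and end the round.

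Every node of the tree other than $r$ is examined in exactly one round. Since $S$ is connected, the expanded nodes are precisely those of $S$.

A round can be reproduced from its symbol without knowing $S$. For $j\ge1$ we expand $v_1,\dots,v_{j-1}$. For $0$ we go on expanding until a node receives a number of children other than one. Hence the word determines $S$. The symbols read so far also determine whether the queue is empty, so no word is a proper prefix of another.

(b) *The weights of the words add up to at most one.* Put $\pi(0)=1/2$ and $\pi(j)=2/(j+1)^3$ for $j\ge1$. As $\sum_{i\ge2}i^{-3}<1/4$, these numbers have sum less than 1. Define the weight of a word as the product of the numbers $\pi$ of its symbols.

Draw an infinite sequence of independent symbols with probabilities $\pi$, giving the remaining probability to a dummy symbol. The weight of a word is the probability that the sequence starts with it. By (a), these events are disjoint for different sets $S$.

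(c) *Each word has weight at least $\lambda^{-3}$.* The rounds divide the tree, without its root, into paths. Each path ends at a leaf or at a node with at least two children. Let $Q_1,\dots,Q_k$ be the paths of the first kind. A rooted tree has fewer nodes with at least two children than leaves. So there are at most $k$ paths of the second kind, and each of them has symbol $0$.

The nodes of the tree outside $Q_1,\dots,Q_k$ form a connected set $Q_0$, which contains the parent of the first node of every $Q_i$. Thus $\prod_{i=1}^k(|Q_i|+1)\le\lambda$.

The symbol of $Q_i$ is $|Q_i|$ or $0$. In both cases its number $\pi$ is at least $2/(|Q_i|+1)^3$. The weight of the word is therefore at least

$$2^{-k}\prod_{i=1}^k\frac{2}{(|Q_i|+1)^3}\ \ge\ \lambda^{-3}.$$

By (b) and (c), there are at most $\lambda^3$ words. □

## 5. Hard instances with a given shrunk graph

We now turn a star partition into RPP instances. A Boolean variable will be represented by an even cycle and its two perfect matchings. This is a familiar device; see [21] for reductions between satisfiability, matching and the RPP. The new ingredient is the use of a large branch. If several of these cycles run together through a branch, each of its edges can forbid one joint assignment of their variables.

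As an illustration, suppose that the cycles of two variables run along a branch with three edges. These edges can forbid the assignments $00$, $01$ and $10$, leaving only $11$. In general, a branch with $q$ nodes can impose any satisfiable condition on about $\log_2 q$ variables.

In a *3-CNF formula*, each clause is understood to contain three distinct variables.

**Theorem 5.1.** *Suppose we are given a connected graph $H$ on $p\ge2$ nodes, a star partition of $H$ of value $\lambda$, and a 3-CNF formula $\varphi$ with $m\le\frac14\log_2\lambda$ clauses. In time polynomial in $p$ we can construct a unit-cost RPP instance with $n=O(p^2)$, $V_R=V$ and shrunk graph $H$, whose minimum semitour cost is $|T|/2$ if and only if $\varphi$ is satisfiable.*

*In particular, for a suitable star partition, this holds for all $m\le\frac1{16}\log_2\kappa(H)$.*

**Proof.** The last statement follows from the first one and Theorem 4.1.

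(a) *Distribution of the clauses.* Form a spanning tree $\Theta$ of $H$ from spanning trees of $Q_0,\dots,Q_k$ and one edge from each branch to $Q_0$. For $i\ge1$, let $q_i=|Q_i|$ and let $L_i$ be the set of the $q_i$ edges of $\Theta$ having an end in $Q_i$.

Put $m_i=1+\lfloor\log_{16}q_i\rfloor$. Then $16^{m_i}\ge q_i+1$, so

$$m\le\log_{16}\lambda\le\sum_{i=1}^k m_i\le p .$$

Divide the clauses into groups $\varphi_1,\dots,\varphi_k$, possibly empty, with at most $m_i$ clauses in $\varphi_i$. Let $Y_i$ be the set of variables of $\varphi_i$. If $\varphi_i$ is not empty, the number of assignments to $Y_i$ that falsify it is at least 1 and at most

$$m_i\,2^{3m_i-3}\le16^{m_i-1}\le q_i .$$

We can then give each $f\in L_i$ a falsifying assignment $\alpha_f:Y_i\to\{0,1\}$ in such a way that every falsifying assignment is used. We call these edges *tests*. All other edges of $\Theta$ are *plain*.

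(b) *The cycles.* Let $y$ be a variable of $\varphi$. Consider the subtree of $\Theta$ formed by the tree of $Q_0$ and the sets $L_i$ with $y\in Y_i$. Take a closed walk that traverses each edge of this subtree twice.

For each traversal of an edge $f=ij$, create an edge *over* $f$ with two new ends, placed at the nodes $i$ and $j$. Give it the label $1-\alpha_f(y)$ if $f$ is a test, and the label 1 if $f$ is plain.

Two cyclically consecutive traversals meet at a node $j$. Join their corresponding ends at $j$ by one edge if their labels are equal. If the labels differ, join these ends by a path of two edges, whose new middle vertex is also placed at $j$. The labels now extend to an alternating labelling of the resulting cycle by 0 and 1. Its two perfect matchings are the two label classes.

Finally, over each plain edge create two further disjoint edges with new ends.

Let $T$ be the set of all vertices created, and $T^i$ the set of those placed at node $i$. The graph built on $T$ is a disjoint union of even cycles and single edges. Its perfect matchings correspond to the truth assignments $\alpha$: the matching $M_\alpha$ consists of the single edges and, on the cycle of each variable $y$, the edges labelled $\alpha(y)$.

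The matching $M_\alpha$ has an even number of edges over each edge of $\Theta$, and its other edges lie within the sets $T^i$. So each $|T^i|$ is even. It is also positive, because edges were created over every edge of $\Theta$.

(c) *The instance.* For each node $i$, add a vertex $o_i$ and join it to every vertex of $T^i$ by a required edge. For each edge $ij$ of $H$, add a non-required edge $o_io_j$. The edges created in (b) are not required, and all costs are 1.

The R-components are the sets $T^i\cup\{o_i\}$, the set of R-odd vertices is $T$, and the shrunk graph is $H$. There are at most $3p$ cycles, each of length $O(p)$, so $n=O(p^2)$.

(d) *Correctness.* By (2.1), every semitour satisfies $2x(E)=\sum_v x(\delta(v))\ge|T|$. Equality means that $x$ has degree 1 on $T$ and degree 0 elsewhere, that is, that $x$ is the incidence vector of some $M_\alpha$.

This vector satisfies (2.2) if and only if $M_\alpha$ has an edge over every edge of the tree $\Theta$. For a plain edge this always holds. For a test $f\in L_i$, it holds exactly when $\alpha$ differs from $\alpha_f$ on $Y_i$. Hence $M_\alpha$ is a semitour if and only if $\alpha$ satisfies every $\varphi_i$. □

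An arbitrary class of graphs need not be computable, and its members may have very sparse sizes. To cover all classes, we use the following form of the Exponential Time Hypothesis, which is stronger than the usual uniform one.

**Non-uniform ETH.** *There is $\eta>0$ such that, for all sufficiently large $m$, every Boolean circuit deciding the satisfiability of 3-CNF formulas with $m$ clauses has size at least $2^{\eta m}$.*

By the sparsification lemma of Impagliazzo, Paturi and Zane [15], this follows from the corresponding assumption for the number of variables.

**Theorem 5.2.** *Assume the non-uniform ETH, and let $\mathcal H$ be any class of connected graphs. For the instances with shrunk graph in $\mathcal H$, the following are equivalent:*

*(a) There is a constant $d$ such that $\kappa(H)\le p^d$ for every $H\in\mathcal H$ with $p$ nodes.*

*(b) The GRP with integer costs at most $W$ can be solved in randomized time polynomial in $n+W$.*

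*(c) The GRP with rational costs has a fully polynomial randomized approximation scheme for the semitour cost.*

*(d) The unit-cost RPP can be solved in randomized polynomial time.*

*Moreover, there is $\beta>0$, independent of $\mathcal H$, with the following property. If (a) fails, no randomized algorithm solves the unit-cost RPP on $\mathcal H$ in time $\kappa(H)^\beta n^{O(1)}$.*

**Proof.** By Theorem 3.1, (a) implies (b) and (c). Clearly (b) implies (d). So does (c), since with unit costs the optimum is an integer not exceeding $2|E|$. It remains to prove the last statement, which also shows that (d) implies (a).

If (a) fails, there is a sequence of graphs in $\mathcal H$ along which $\log\kappa(H)/\log p$ tends to infinity. Put $m=\lfloor\frac1{16}\log_2\kappa(H)\rfloor$. Along this sequence, $m\to\infty$ and $p=2^{o(m)}$.

Suppose that an algorithm with the stated running time exists. Given $H$ and a star partition of maximum value as advice, Theorem 5.1 allows us to decide all formulas with $m$ clauses in randomized time $2^{16\beta m+o(m)}$.

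Such a formula is described by $O(m\log m)$ bits. After polynomially many repetitions, the error probability is so small that one choice of the random bits works for all formulas (Adleman [1]). Fix these bits and the advice. A computation of $s$ steps can be simulated by a circuit of size $O(s^g)$, where $g$ depends only on the machine model. We obtain circuits of size $2^{16g\beta m+o(m)}$ for infinitely many $m$. For $\beta<\eta/(16g)$, this contradicts the hypothesis. □

Note that the numbers of nodes and of leaves do not determine the answer, even for trees. A tree obtained by attaching $\lfloor\log_2p\rfloor$ leaves to a path has $\kappa(H)\le p^3$. A subdivided star with the same number of arms, of nearly equal lengths, has $\kappa(H)=p^{\Theta(\log p)}$.

We call a class of connected graphs *minor-closed* if it contains every connected minor of its members. For these classes no hypothesis is needed.

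**Corollary 5.1.** *Let $\mathcal H$ be minor-closed. If some star is not in $\mathcal H$, then statements (a)–(d) of Theorem 5.2 hold. Otherwise the unit-cost RPP with shrunk graph in $\mathcal H$ is NP-hard.*

**Proof.** If the star with $k$ leaves is not in $\mathcal H$, every star partition of a member has fewer than $k$ branches. Then $\lambda(H)\le p^{k-1}$, and Theorems 4.1 and 3.1 apply. If all stars are in $\mathcal H$, apply Theorem 5.1 to the star with $4m$ leaves, taking each leaf as a branch. □

The exponent 1 of $\kappa(H)$ in Theorem 3.1 is also unlikely to be improved. The Set Cover Conjecture [9] implies that, for every $\varepsilon>0$, set covering with $u$ elements cannot be solved in time $2^{(1-\varepsilon)u}$ times a polynomial.

**Corollary 5.2.** *If the Set Cover Conjecture holds for randomized algorithms, then $\kappa(H)$ cannot be replaced by $\kappa(H)^{1-\varepsilon}$ in Theorem 3.1(a) for any $\varepsilon>0$.*

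**Proof.** Consider $s$ non-empty sets that together cover $u$ elements. Let $H$ be the star with one leaf for each element, so that $\kappa(H)=2^u+u$. Take one variable for each set. Let the test at an element forbid the assignment in which all sets containing it have value 0, and carry out steps (b) and (c) in the proof of Theorem 5.1.

Give cost $s+2$ to one edge labelled 1 on each cycle, and cost $s+1$ to all other edges. The matching $M_\alpha$ is a semitour exactly when $\alpha$ selects a cover. Its cost is $(s+1)|T|/2$ plus the number of selected sets. Any other semitour has at least $|T|/2+1$ edges and costs more. An optimal semitour therefore gives a minimum cover. □

## 6. Consequences for the GRP polyhedron

Separation routines for the GRP are usually designed for one family of inequalities at a time. When $\kappa(H)$ is small, all valid inequalities can be treated together, up to a prescribed relative error. The argument is that of Carr and Vempala [5].

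**Theorem 6.1.** *Given a rational vector $x^*\ge0$ and a rational $\varepsilon>0$, a randomized algorithm finds one of the following:*

*(a) a valid inequality for $\mathrm{GRP}(G)$ violated by $x^*$;*

*(b) a convex combination of semitours that is at most $(1+\varepsilon)x^*$, which proves that $(1+\varepsilon)x^*\in\mathrm{GRP}(G)$.*

*Its running time is $\kappa(H)$ times a polynomial in the input size and $1/\varepsilon$.*

**Proof.** Apply the ellipsoid method [13] to the following system in $w\in\mathbb R^E$:

$$w\ge0,\qquad wx^*\le1,\qquad wx\ge1+\varepsilon\quad\text{for all semitours } x\in\{0,1,2\}^E .$$

At a point $w$ satisfying the first two conditions, run Theorem 3.1(b) with costs $w$ and accuracy $\varepsilon/2$. Repeat it often enough to keep the total error probability below $1/3$. Let $\bar x$ be the semitour obtained, with its entries reduced to at most 2.

If $w\bar x<1+\varepsilon$, we have a cut for the ellipsoid method. Otherwise the inequality $wx\ge(1+\varepsilon)/(1+\varepsilon/2)$ is valid for $\mathrm{GRP}(G)$ and violated by $x^*$, and we stop.

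If we never stop in this way, the method produces polynomially many semitours $x^j$ that already make the system infeasible. By Farkas' lemma there are $\mu_j\ge0$ and $\nu\ge0$, computable by linear programming, such that $\sum_j\mu_jx^j\le\nu x^*$ and $\nu<(1+\varepsilon)\sum_j\mu_j$. Division by $\sum_j\mu_j$ gives (b). □

With few R-odd vertices we can give an exact description. An *extended formulation* of a polyhedron is a linear system, possibly with additional variables, whose solution set projects onto it. Its *size* is its number of inequalities.

**Theorem 6.2.** *$\mathrm{GRP}(G)$ has an extended formulation of size $O\bigl(2^{|T|}\kappa(H)\,|V|^2|E|\bigr)$.*

**Proof.** Define a digraph whose *states* are the pairs $(U,O)$ in which $U$ is a connected set containing node 1, $O\subseteq V$ and $|O\setminus T|\le2$.

Let $e=uv$ be an edge of $G$ with $u\in O\cup\bigcup_{i\in U}V^i$. Put $U'=U\cup\{j\}$ if $v\in V^j$, and $U'=U$ if $v$ is not required. There is an arc labelled $e$ from $(U,O)$ to $(U',O\triangle\{u,v\})$ whenever the latter pair is a state.

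Consider the vectors $x$ for which there is a non-negative unit flow from $(\{1\},\emptyset)$ to $(P,T)$ whose total on the arcs labelled $e$ is at most $x_e$, for every $e$. This system has the stated size. We show that it describes $\mathrm{GRP}(G)$.

(a) Follow a path from the initial state to $(U,O)$. By induction, its labels and the R-components indexed by $U$ form a connected graph, and $O$ is the set of vertices of odd degree in the family of labels. So a path to $(P,T)$ gives a semitour. A unit flow dominates a convex combination of such paths, and hence $x\in\mathrm{GRP}(G)$.

(b) Conversely, let $x$ be a semitour, and take the feasible family given by Lemma 2.1. As a multigraph on $V_R$, it decomposes into cycles and paths with both ends in $T$. By feasibility, these can be ordered so that each contains a vertex of $V^1$ or of an R-component met by an earlier one. Starting from that vertex, list the edges of $G$ once around the cycle, or towards each end of the path in turn.

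At every step, only the starting vertex and the current vertex can have odd degree without belonging to $T$. The current vertex either lies in an R-component already met, or is non-required and has odd degree. The R-components met so far form a connected set of $H$. The list therefore defines a walk from $(\{1\},\emptyset)$ to $(P,T)$ that uses each label $e$ at most $x_e$ times. □

A shortest path in this digraph solves the GRP deterministically, for arbitrary costs. For minor-closed classes, the boundary of Corollary 5.1 also holds for formulations, with no complexity assumption.

**Corollary 6.1.** *Let $\mathcal H$ be minor-closed and let $\tau\ge2$ be fixed. The polyhedra $\mathrm{GRP}(G)$ with $H(G)\in\mathcal H$ and $|T|\le\tau$ have extended formulations of size polynomial in $n$ if and only if some star is not in $\mathcal H$.*

**Proof.** Sufficiency follows from Corollary 5.1 and Theorem 6.2. Suppose now that $\mathcal H$ contains all stars. Take a CNF formula with variables $y_1,\dots,y_s$ and $m$ non-empty clauses.

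Create vertices $a_0,\dots,a_s$. For each $j$ and each $b\in\{0,1\}$, join $a_{j-1}$ to $a_j$ by a new path of $2m+1$ non-required edges. Place the $2i$-th internal vertex of this path in $V^i$ if $y_j=b$ satisfies clause $i$. Place all other vertices in $V^{m+1}$.

Add a cycle of required edges through each $V^i$, $i\le m$, and a path of required edges from $a_0$ to $a_s$ through all of $V^{m+1}$. Subdivide these edges as needed to keep the graph simple. The shrunk graph is a star, and $T=\{a_0,a_s\}$.

A semitour with $x(E_R)=0$ contains a path of non-required edges from $a_0$ to $a_s$, so it has $x(E)\ge s(2m+1)$. The equations $x(E_R)=0$ and $x(E)=s(2m+1)$ thus define a face of $\mathrm{GRP}(G)$. The semitours in this face are the paths that choose one value for each variable and visit every $V^i$. Hence the face projects onto the convex hull of the satisfying assignments.

Apply this to the $O(d^2)$ clauses expressing $y_{ij}=y_i\wedge y_j$ for $1\le i<j\le d$. Then $n=O(d^4)$, and the projection is the correlation polytope. All extended formulations of that polytope have size $2^{\Omega(d)}$ (Fiorini et al. [11]). Passing to a face or a projection does not increase the minimum size, so the same bound holds for $\mathrm{GRP}(G)$. □

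## 7. Conclusions

We have shown that the number of connected sets of the shrunk graph measures the difficulty of the GRP when nothing else is known about the instance. For polynomially bounded integer costs, randomized time $\kappa(H)$ times a polynomial is enough. Under the non-uniform ETH, a fixed power of $\kappa(H)$ is necessary on every class where $\kappa$ is not polynomially bounded. In particular, chains and rings of required components are tractable whatever their length, while one central component with many satellites already gives an NP-hard problem.

Three questions remain open. First, our general exact algorithm is randomized and pseudo-polynomial in the costs. We do not know a deterministic polynomial algorithm for arbitrary costs and arbitrarily many R-odd vertices, even when $H$ is a path. Second, the instances of Theorem 5.1 are not planar in general, so the classification may change if $G$ itself must be planar. Third, Theorem 6.1 uses the ellipsoid method, and a combinatorial separation procedure for paths and cycles of components would be of more use in a cutting plane code.
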